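# What a Micro-cluster Measures: Weight and Motion over a Stationary Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

DenStream summarizes a data stream by micro-clusters, which absorb a point whenever their root-mean-square radius stays at most ε. The weight of a micro-cluster is read as a density, and its movement as evolution of the stream. We ask what these two quantities do when the stream does not evolve at all. For i.i.d. streams satisfying a regularity condition, we derive the limiting dynamics of an isolated micro-cluster as the total weight of the fading window tends to infinity. In a uniform planar stream, a point at distance $x\epsilon$ from the center is absorbed with probability $\rho(x^2)$, where $\rho$ is Dickman's function. The micro-cluster then weighs $e^\gamma\approx1.781$ times as much as its ε-neighborhood. In every dimension $d\ge2$ the ratio lies between $2-8/(d(d+6))$ and $2$. On suitable streams arbitrarily close to uniform, the center follows any prescribed continuous vector field on a compact set, up to a slowdown and an arbitrarily small error. In particular, its limiting path can circulate forever. For $d\ge3$ and a suitable initial state and thresholds, the complete algorithm, with its outlier buffer and pruning, realizes every continuous tangent field on a certain sphere in the same sense.

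**Keywords:** Density based clustering, Micro-clusters, Stochastic averaging, Dickman function.

## 1 Introduction

Many stream clustering algorithms replace the data by a few weighted summaries and run an offline method on them. DenStream, due to Cao, Ester, Qian and Zhou [4], is a standard density based example. Its offline step imitates DBSCAN [8], with the weight of a micro-cluster standing in for the weight of an ε-neighborhood.

The two weights are not the same thing. The merging rule bounds an average of squared distances, so absorbing a nearby point earns the right to absorb a distant one later. Cao et al. [4, Section 5] call the two density measures $ad$ and $md$. They support replacing $md$ by $ad$ with an experiment in which the two normalized curves look alike.

This raises two questions about a stream whose distribution never changes.

1. *Weight.* Which points does a micro-cluster absorb, and how does its weight compare with that of its ε-neighborhood?
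2. *Motion.* Does its center settle, as the center of a mean-shift window does, or can the summary keep evolving although the stream does not?

We study both in the limit where the total weight $N$ of the fading window is large. A micro-cluster is called *isolated* if every arriving point is offered to it. This is the situation in DenStream when there is only one potential micro-cluster. Our results are as follows.

- On a regular i.i.d. stream, an isolated micro-cluster of radius ε obeys a differential equation. It performs mean shift with a kernel that is itself determined by the surrounding data (Theorem 4.1).
- For a uniform stream in the plane, this kernel is Dickman's function and $ad/md=e^\gamma$, where $\gamma$ is Euler's constant. For uniform streams in dimension $d\ge 2$, the ratio is below 2 by less than $8/(d(d+6))$ (Theorem 4.2).
- For $d\ge2$, nearly uniform streams make the velocity of an isolated micro-cluster approximate a positive multiple of any continuous vector field on a compact set (Theorem 4.3).
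- For $d\ge3$, the same holds for the complete algorithm and tangent fields on a sphere, given a suitable initial state and thresholds (Theorem 4.4).

Section 2 reviews earlier work, and Section 3 sets up the Markov chain behind the merging rule. Section 4 proves the four theorems. Section 5 discusses their meaning and limits, and Section 6 lists open questions.

## 2 Related work

Absorbing a point under a bound on the root-mean-square radius goes back to BIRCH [20]. DenStream [4] combines this rule with fading, and its analysis bounds the memory and the weight lost by pruning. BETULA [15] makes the underlying statistics numerically stable. The later guarantees we know of concern different algorithms. BICO [9] uses reference points and a strict radius, Choromanski et al. [6] use sampled skeletons, and Mo et al. [16] give a streaming approximation of DBSCAN. We know of no earlier limit theorem for the root-mean-square rule itself. The closest treatment of our first question is the experiment in [4].

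Rules without such a constraint are better understood. Mean shift with a fixed kernel climbs a density estimate [5, 2]. Dasgupta, Mahajan and So [7] show that online $k$-means on an i.i.d. stream is stochastic gradient descent, and prove convergence to stationary points under suitable conditions. Our results show that DenStream has no gradient structure of this kind. Non-conservative kernel-based fields have also been observed in generative modeling [11].

With its center held fixed, a heavy micro-cluster accepts items subject to a bound on their average cost. Ao et al. [1] design low-regret policies for that problem. The micro-cluster follows the naive policy of accepting every affordable item. In a uniform stream its budget is a perpetuity, and the link between the uniform perpetuity and Dickman's function is classical; see [10].

Our tools include Harris' theorem [12] and Kurtz's occupation measure method for averaging [13]. Realizing arbitrary dynamics within a restricted class of systems goes back at least to Smale [18]. Obtaining slowly varying terms from products of fast oscillations is an idea of Nash [17], and density of products of exponentials was used by Calderón [3].

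## 3 Fundamental Concepts

Throughout, $d\ge2$ and $a=d/2$, and lengths are scaled so that $\epsilon=1$. The points $X_1,X_2,\dots\in\mathbb R^d$ are i.i.d. and evenly spaced in time, with $v$ arrivals per time unit. Between arrivals, all weights are multiplied by $2^{-\lambda/v}=:1-1/N$. The total weight of the stream therefore tends to $N$.

A micro-cluster has a weight $w$, a center $c$ and a radius $r$. These are the total weight of its points, their weighted mean, and their weighted root-mean-square distance from $c$. It absorbs an offered point if its new radius is at most 1.

DenStream offers each point to the nearest potential micro-cluster (p-micro-cluster). A rejected point goes to the outlier buffer, where it joins or starts an o-micro-cluster. An o-micro-cluster becomes a p-micro-cluster when its weight exceeds $\beta\mu$, where $0<\beta\le1$. Periodic pruning deletes the p-micro-clusters of weight below $\beta\mu$ and some o-micro-clusters. A micro-cluster of weight at least $\mu$ is a core-micro-cluster.

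**DEFINITION 3.1.** (*reach*) The reach of a micro-cluster is $Y=1+w(1-r^2)\ge1$.

**PROPERTY 3.1.** *Fading multiplies $w$ and $Y-1$ by $1-1/N$. A point $x$ with $U=|x-c|^2$ is absorbed if and only if $\frac w{w+1}U\le Y$, and then*
$$w\to w+1,\qquad c\to c+\frac{x-c}{w+1},\qquad Y\to Y+1-\frac w{w+1}U .$$

*Proof.* Fading changes neither $c$ nor $r$. Adding $x$ increases $wr^2$ by $\frac w{w+1}U$. ∎

When $w$ is large, the reach changes much faster than the center. So we first freeze the center and put $w/(w+1)=1$. For a measure $\nu$ of squared distances and $y\ge1$, define
$$M(y)=\nu[0,y],\qquad L_\nu\varphi(y)=\int_0^y[\varphi(y+1-u)-\varphi(y)]\,\nu(du),\qquad P\varphi=\varphi+\frac{L_\nu\varphi}M .$$
The Markov kernel $P$ describes the reach from one absorption to the next. We also use $L_\nu$ for signed $\nu$.

**DEFINITION 3.2.** (*admissible*) A measure $\nu$ on $[0,\infty)$ is admissible with constant $C_0\ge3$ if it has a density $g$ such that

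1. $g(u)\le C_0(1+u)^{C_0}$;
2. $g(u)\ge1/C_0$ for $|u-1|\le1/C_0$;
3. $\int_0^{C_0}(u-1)\,\nu(du)\ge1/C_0$.

Condition 3 says that the radius constraint is active: the micro-cluster cannot absorb everything.

Write $\|\varphi\|_\theta=\sup_{y\ge1}e^{-\theta y}|\varphi(y)|$, and write $p(\varphi)$ for $\int\varphi\,dp$. The letter $C$ denotes constants that may change from line to line.

**LEMMA 3.1.** *Let $\nu$ be admissible. Then $P$ has a unique invariant law $\hat p$, which has a positive density on $[1,2]$. Let $p$ be the probability measure proportional to $\hat p/M$. There is $\theta_0=\theta_0(C_0)>0$ such that, for $0<\theta\le\theta_0$ and some $C=C(C_0,\theta)$:*

*(a) $\hat p(e^{\theta y})+p(e^{\theta y})\le C$, and $p(L_\nu\varphi)=0$ whenever $\|\varphi\|_\theta<\infty$.*

*(b) If $\hat p(\varphi)=0$, then $\sum_{n\ge0}\|P^n\varphi\|_\theta\le C\|\varphi\|_\theta$.*

*(c) The function $H\psi=\sum_{n\ge0}P^n\big((\psi-p(\psi))/M\big)$ satisfies $-L_\nu H\psi=\psi-p(\psi)$ and $\|H\psi\|_\theta\le C\|\psi\|_\theta$.*

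*Proof.* We use Harris' theorem in the form given in [12]. Suppose a Markov kernel satisfies $PE\le\alpha E+C'$ for some function $E\ge1$ and some $\alpha<1$. Suppose also that it dominates a fixed nonzero measure on a set $\{E\le C''\}$ with $C''>2C'/(1-\alpha)$. Then it has a unique invariant law, and $P^n\varphi$ converges geometrically to the invariant mean in the $E$-weighted supremum norm. The constants depend only on these data.

Take $E(y)=e^{\theta y}$, so that $PE(y)/E(y)=M(y)^{-1}\int_0^ye^{\theta(1-u)}\nu(du)$. For small $\theta$, condition 3 and Taylor's formula give
$$\int_0^{C_0}e^{\theta(1-u)}\nu(du)\le(1-\theta/C)M(C_0).$$
For $u>C_0$ the integrand is at most $e^{-\theta}$. Hence $PE\le\alpha E$ on $[C_0,\infty)$ for some $\alpha<1$, and $PE$ is bounded on $[1,C_0]$.

By condition 2, $P(y,\cdot)$ has density at least $1/(C_0M(y))$ on $\{z\ge1:|z-y|\le1/C_0\}$. So, for starting points in any given bounded set, some power of $P$ has a density bounded below on $[1,2]$. Harris' theorem, applied to that power, gives $\hat p$, its moment bound and (b).

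The moment bound passes to $p$ because $M\ge C_0^{-2}$ and $1/\hat p(1/M)\le\hat p(M)\le C$. The remaining claims follow from $L_\nu=M(P-I)$ and $\hat p\big((\psi-p(\psi))/M\big)=0$. ∎

From now on $\theta=\theta_0/3$ and $\|\cdot\|=\|\cdot\|_\theta$. For a signed measure, put $\|\nu\|=\sup_{y\ge1}e^{-\theta y}|\nu|[0,y]$.

**LEMMA 3.2.** *Let $\nu,\nu'$ be admissible with constant $C_0$, with laws $p,p'$, and let $H$ belong to $\nu$. Then*
$$|p'(\psi)-p(\psi)|\le C\|\nu'-\nu\|\,\|\psi\|_{2\theta},\tag{3.1}$$
$$|p'(\psi)-p(\psi)-p(L_{\nu'-\nu}H\psi)|\le C\|\nu'-\nu\|^2\,\|\psi\| .\tag{3.2}$$

*Proof.* Since $p'(L_{\nu'}H\psi)=0$, we have
$$p'(\psi)-p(\psi)=-p'(L_\nu H\psi)=p'(L_{\nu'-\nu}H\psi).$$
The last integrand is at most $C\|\nu'-\nu\|\|\psi\|_{2\theta}\,e^{3\theta y}$ in absolute value, which gives (3.1). Applying (3.1) to the function $L_{\nu'-\nu}H\psi$ gives (3.2). ∎

Now let $\Lambda$ be a locally finite measure on $\mathbb R^d$. Let $\nu_c$ be its image under $x\mapsto|x-c|^2$, and put
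$$M_c(y)=\nu_c[0,y],\qquad G_c(y)=\int_{|x-c|^2\le y}(x-c)\,\Lambda(dx).$$

**DEFINITION 3.3.** (*regular stream, kernel, drift*) The measure $\Lambda$ is regular on an open set $O$ if the $\nu_c$, $c\in O$, are admissible with a common constant $C_0$, and
$$|\nu_c-\nu_{c'}|[0,y]+|G_c(y)-G_{c'}(y)|\le C_0y^{C_0}|c-c'|\qquad(c,c'\in O,\ y\ge1).$$
Let $p_c$ be the law given by Lemma 3.1 for $\nu_c$. The kernel at $c$ is $K_c(u)=p_c[u,\infty)$. The absorption rate and the drift are
$$m(c)=p_c(M_c)=\int K_c(|x-c|^2)\,\Lambda(dx),$$
$$F(c)=p_c(G_c)=\int K_c(|x-c|^2)(x-c)\,\Lambda(dx).$$

Note that $K_c=1$ on $[0,1]$, and that $m$ and $F$ are Lipschitz by (3.1). A Lipschitz density on $\mathbb R^d$ that lies between two positive constants is regular everywhere.

**Truncation.** Measures of infinite mass are only a convenience. Those we use have a bounded Lipschitz density, possibly added to a regular measure on a sphere. Restrict such a measure to the ball $|x|\le R$, with $O$ bounded and $R$ large. The admissibility constant is unchanged. The restriction is regular, because translation of the restricted density is Lipschitz in $L^1$. As $R\to\infty$, its $\nu_c$ and $G_c$ converge in norm, uniformly on $O$. By (3.1), its $K_c$, $m$ and $F$ converge uniformly to those of the original measure. Normalizing the restriction to a probability measure preserves $K_c$ and multiplies $m$ and $F$ by the same constant.

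## 4 Micro-cluster Dynamics

### 4.1 Micro-cluster Maintenance in the Limit

With time $s$ measured in units of $N$ arrivals, the limiting equation is
$$\omega'=m(c)-\omega,\qquad c'=F(c)/\omega .\tag{4.1}$$

**THEOREM 4.1.** *Let the stream have law $\Lambda$, of bounded support and regular on $O$. Let $(\omega,c)$ solve (4.1) on $[0,T]$, with $\omega(0)>0$ and $c(s)\in O$. Start an isolated micro-cluster with weight $N\omega(0)$, center $c(0)$ and radius 1. As $N\to\infty$, in probability and uniformly for $s\le T$,*
$$w_{\lfloor Ns\rfloor}/N\to\omega(s),\qquad c_{\lfloor Ns\rfloor}\to c(s).$$
*In the same sense, for each bounded measurable $f$,*
$$\frac1N\sum_{n\le Ns}f(X_n)\mathbf 1\{X_n\text{ absorbed}\}\to\int_0^s\!\!\int f(x)K_{c(s')}(|x-c(s')|^2)\,\Lambda(dx)\,ds' .\tag{4.2}$$

*Proof.* Choose a compact neighborhood $O'\subset O$ of the path, and freeze the center when it first leaves $O'$. For $n\le NT$ the weight is of order $N$, since $(1-1/N)^nw_0\le w_n\le\max(w_0,N)$. Thus $w_n/N$ and $c_n$ move by $O(1/N)$ per arrival, and $c_n\in O$ for large $N$.

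We always have $Y_{n+1}\le Y_n+1$. When $Y_n$ exceeds a suitable constant, every point is absorbed and $Y_{n+1}-Y_n\le1-U+O(1/N)$. The right side is bounded, and by condition 3 its conditional mean is at most $-1/(2C_0)$. Hence, for some $\theta'>0$ and $\alpha<1$,
$$\mathbb E[e^{\theta'Y_{n+1}}\mid\text{past}]\le\alpha e^{\theta'Y_n}+C .$$
So $\mathbb Ee^{\theta'Y_n}$ is bounded uniformly in $N$ and $n\le NT$.

The rescaled paths and the occupation measures $ds\,\delta_{Y_{\lfloor Ns\rfloor}}(dy)$ are therefore jointly tight. Consider a subsequential limit, with path $(\tilde\omega,\tilde c)$ and measure $ds\,\Gamma_s(dy)$.

The densities of the $\nu_c$ are bounded. So the decision on a point differs from the test $U\le Y_n$ with conditional probability $O(Y_n/N)$. For compactly supported $\varphi\in C^1[1,\infty)$, Property 3.1 then gives
$$\mathbb E[\varphi(Y_{n+1})-\varphi(Y_n)\mid\text{past}]=L_{\nu_{c_n}}\varphi(Y_n)+O(Y_n/N).$$
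Sum over $n<Ns$ and divide by $N$. The increments of $\varphi(Y_n)$ telescope, and the martingale part is $O(N^{-1/2})$ by Doob's inequality. The function $(c,y)\mapsto L_{\nu_c}\varphi(y)$ is bounded and continuous, so
$$\int_0^s\Gamma_{s'}(L_{\nu_{\tilde c(s')}}\varphi)\,ds'=0\quad\text{for all }s.$$
Using a countable dense family of $\varphi$, we find that for almost every $s$ the measure $M_{\tilde c(s)}\Gamma_s$ is invariant for the kernel $P$ of $\nu_{\tilde c(s)}$. By uniqueness, $\Gamma_s=p_{\tilde c(s)}$.

The conditional mean increments of $w_n$ and $c_n$ are
$$M_{c_n}(Y_n)-w_n/N+O(Y_n/N)\qquad\text{and}\qquad G_{c_n}(Y_n)/w_n+O(Y_n/N^2).$$
The same martingale argument shows that $(\tilde\omega,\tilde c)$ solves (4.1) until $\tilde c$ reaches the boundary of $O'$. Since $m$ and $F$ are Lipschitz, it equals $(\omega,c)$. Hence freezing occurs with probability tending to zero. The argument also gives (4.2), because $(c,y)\mapsto\int_{|x-c|^2\le y}f\,d\Lambda$ is bounded and continuous. ∎

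### 4.2 Weight in a Uniform Stream

For Lebesgue measure, $F=0$ and the kernel $K$ does not depend on $c$. Put $\kappa_d=m/M(1)$.

To interpret this number, place an isolated micro-cluster at the center of a stream that is uniform on a ball of radius $R$. Let $N$, then $s$, then $R$ tend to infinity. By Theorem 4.1 and truncation, $\kappa_d$ is the limiting ratio of its weight to the weight of its ε-neighborhood.

Dickman's function is the continuous solution of $\rho=1$ on $[0,1]$ and $u\rho'(u)=-\rho(u-1)$ for $u>1$. It satisfies $\int_0^\infty\rho=e^\gamma$; see [14].

**THEOREM 4.2.** *For Lebesgue measure in the plane, $K=\rho$ and $\kappa_2=e^\gamma$. For every $d\ge2$,*
$$2-\frac8{d(d+6)}<\kappa_d<2 .$$

*Proof.* We have $M(y)=M(1)y^a$. A step of $P$ takes $Y$ to $Y'=1+Y-U$, where $U=YZ$ and $Z$ is independent of $Y$ with density $az^{a-1}$ on $[0,1]$. Let $Y$, and hence $Y'$, have law $\hat p$.

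For $d=2$, the law $P(y,\cdot)$ is uniform on $[1,y+1]$, and $\hat p$ is proportional to $y\,p(dy)$. Invariance says that the density of $p$ satisfies $zp(z)=K(z-1)$ for $z>1$. Since $K'=-p$, this is Dickman's equation. Hence $\kappa_2=\int K=e^\gamma$.

In general $m=1/\hat p(1/M)$, so $1/\kappa_d=\mathbb E(Y')^{-a}$. The substitution $z'=z/(1+y-yz)$ gives
$$\int_0^1\frac{az^{a-1}\,dz}{(1+y-yz)^a}=\int_0^1\frac{az'^{\,a-1}\,dz'}{1+yz'} .$$
Therefore $1/\kappa_d=\mathbb E\frac1{1+U}$.

From $\mathbb EY'=\mathbb EY$ we get $\mathbb EU=1$ and $\mathbb EY=(a+1)/a$. Also $\mathbb E\,YU=\frac{a+2}{a+1}\mathbb EU^2$. The equation $\mathbb EY'^2=\mathbb EY^2$ now yields
$$\mathbb EU^2=\frac{(a+1)(a+2)}{a(a+3)},\qquad\operatorname{Var}U=\frac8{d(d+6)} .$$
Taking expectations in the identity
$$\frac1{1+U}=\frac12-\frac{U-1}4+\frac{(U-1)^2}{4(1+U)}$$
gives $\frac12<\frac1{\kappa_d}<\frac12+\frac2{d(d+6)}$, which implies the claim. ∎

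### 4.3 Response to Ripples

A fixed kernel would make $F$ a gradient. Here, however, a ripple in the density changes the kernel, and the changed kernel responds to a second ripple. We will choose ripples that the unperturbed kernel cannot see, so that this interaction decides the motion.

A *wave* is a function $q(x)=\alpha\cos(\mathbf k\cdot x+\phi)$, with amplitude $|\alpha|$ and wave number $k=|\mathbf k|>0$. With $J_\iota$ the Bessel function, put
$$n_k=\Big(\frac k{2\pi}\Big)^a\sqrt{\frac{\pi k}2},\qquad j_{\iota,k}(y)=\sqrt{\frac{\pi k}2}\,y^{\iota/2}J_\iota(k\sqrt y),\qquad\Phi_k=j_{a,k},\qquad\Psi_k=j_{a+1,k}.$$
The formula $\int_{|z|\le r}e^{i\mathbf k\cdot z}dz=(2\pi r/k)^aJ_a(kr)$ and its gradient in $\mathbf k$ give
$$\int_{|x-c|^2\le y}n_kq\,dx=q(c)\Phi_k(y),\qquad\int_{|x-c|^2\le y}(x-c)\,n_kq\,dx=\frac{\nabla q(c)}k\Psi_k(y).\tag{4.3}$$
The standard asymptotics of Bessel functions [19, Chapter VIII] read
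$$j_{\iota,k}(y)=y^{\iota/2-1/4}\Big(\cos\big(k\sqrt y-\tfrac{\iota\pi}2-\tfrac\pi4\big)+e_\iota(k\sqrt y)\Big),\tag{4.4}$$
where $e_\iota$ is bounded on $(0,\infty)$ and vanishes at infinity. In particular, $\Phi_k$ and $\Psi_k$ have polynomial bounds independent of $k$.

Put $\vartheta=a\pi/2+\pi/4$, and write $L_k$ for $L_{d\Phi_k}$. For an admissible $\nu$, define the first and second order responses
$$\ell(k)=p(\Psi_k),\qquad A(k,k')=p(L_kH\Psi_{k'}).$$

**LEMMA 4.1.** *Let $\nu$ be admissible. Suppose its density $g$, extended by zero to $u<0$, has variation at most $Cy^C$ on $(-\infty,y]$ for $y\ge1$. Then:*

*(a) For all large integers $n$, the function $\ell$ has a zero at $\pi n+\vartheta+\pi/2+o(1)$.*

*(b) We have $|p(L_k\varphi)|\le C\|\varphi\|$ uniformly in $k$. For each fixed $\varphi$ of finite norm, $p(L_k\varphi)\to0$ as $k\to\infty$.*

*(c) We have $A(k,k')=S(k'-k)+o(1)$ as $\min(k,k')\to\infty$. The function $S$ is odd and continuous and vanishes at infinity, and $S(\pi n)\ne0$ for all large integers $n$.*

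*Proof.* We first show that $p$ has a well-behaved density. Invariance gives, for $z\ge1$,
$$M(z)p(z)=\int g(y+1-z)\,p(y)\,dy=\int_{[0,\infty)}K(z-1+u)\,dg(u).$$
The right side is absolutely continuous, with derivative $-\int p(z-1+u)\,dg(u)$. Fubini's theorem, the variation bound and $p(e^{3\theta y})<\infty$ then show that $p$ is absolutely continuous on $[1,\infty)$, with
$$\int_1^\infty e^{2\theta y}|p'(y)|\,dy<\infty .$$
Moreover $M(1)p(1)=\int gp>0$, by condition 2 and Lemma 3.1. Extend $p$ by zero below 1. Its distributional derivative is $dp=p(1)\delta_1+p'(y)\,dy$.

(a) An antiderivative of $\Psi_k$ is $\frac2kj_{a+2,k}$. Integration by parts, (4.4) and the Riemann–Lebesgue lemma give
$$\tfrac k2\,\ell(k)=-\int j_{a+2,k}\,dp=p(1)\cos(k-\vartheta)+o(1).$$
Since $\ell$ is continuous, (a) follows.

(b) Substitute $z=y+1-u$ in the definition of $L_k$, and integrate by parts in $u$ using $\Phi_k(0)=0$. This gives
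$$p(L_k\varphi)=\int_1^\infty\varphi(z)\,[T_k(z)-p(z)\Phi_k(z)]\,dz,\qquad T_k(z)=-\int\Phi_k\big((y+1-z)_+\big)\,dp(y).\tag{4.5}$$
The uniform bound follows from the polynomial bound on $\Phi_k$ and the exponential moments of $p$ and $|dp|$. For fixed $y$, the integral $\int_1^{y+1}\varphi(z)\Phi_k(y+1-z)\,dz$ tends to zero by (4.4) and the Riemann–Lebesgue lemma. So does $\int\varphi p\Phi_k$. Dominated convergence finishes (b).

(c) We have
$$P(\Psi_{k'}/M)(y)=\frac1{M(y)}\int_1^{y+1}\frac{g(y+1-z)}{M(z)}\,\Psi_{k'}(z)\,dz .$$
On bounded intervals, $\Psi_{k'}$ is bounded and tends weakly to zero. The factor multiplying it depends continuously on $y$ in $L^1$. So the expression tends to zero locally uniformly in $y$. It also has a polynomial bound, so it tends to zero in norm. Since $\ell(k')\to0$, Lemma 3.1(b) shows that the terms with $n\ge1$ in the series for $H\Psi_{k'}$ have total norm $o(1)$. Thus
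$$\|H\Psi_{k'}-\Psi_{k'}/M\|\to0 .$$
By (b) and (4.5),
$$A(k,k')=-\int dp(y)\int_1^{y+1}\frac{\Phi_k(y+1-z)\Psi_{k'}(z)}{M(z)}\,dz-\int_1^\infty\frac{p\,\Phi_k\Psi_{k'}}M\,dz+o(1).$$
By dominated convergence, we may drop the errors $e_\iota$ of (4.4) in both integrals.

For fixed $y$, the point $(\sqrt{y+1-z},\sqrt z)$ moves on a circle. The inner integral of the first term is then a combination of values, at $(\pm k,\pm k')$, of the Fourier transform of an integrable density on that circle. Such a transform vanishes at infinity. This holds for smooth densities by stationary phase [19, Chapter VIII], and in general by approximation in $L^1$. So the first term tends to zero by dominated convergence.

In the second term, $\Phi_k\Psi_{k'}$ becomes
$$\tfrac12z^a\big[\sin((k'-k)\sqrt z)+\sin((k+k')\sqrt z-2\vartheta)\big].$$
The second sine contributes $o(1)$. This proves the formula in (c), with
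$$S(\Delta)=-\int_1^\infty W(r)\sin(\Delta r)\,dr,\qquad W(r)=\frac{r^{d+1}p(r^2)}{M(r^2)} .$$
Both $W$ and $W'$ are integrable, and $W(1)>0$. Integration by parts gives $\Delta S(\Delta)=-W(1)\cos\Delta+o(1)$, and the stated properties of $S$ follow. ∎

For waves $q_i$ with wave numbers $k_i$, define the *interaction field*
$$B(c)=\sum_{i,j}A(k_i,k_j)\,q_i(c)\,\frac{\nabla q_j(c)}{k_j}.$$

**LEMMA 4.2.** *Let $\nu$ be as in Lemma 4.1. Let $D\subset\mathbb R^d$ be compact, $V:D\to\mathbb R^d$ continuous, and $\zeta>0$. There is a constant $C_V$ with the following property. For every $k_*$, there are finitely many waves, with amplitudes summing to at most $C_V$, such that $k_i\ge k_*$, $\ell(k_i)=0$, and $|B-V|\le\zeta$ on $D$.*

*Proof.* Fix $\Delta=\pi n>0$ with $S(\Delta)\ne0$. We claim that the fields
$$\mathbf e\sin(\xi\cdot x+\phi),\qquad|\mathbf e|=1,\quad\mathbf e\cdot\xi=\Delta,$$
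span a dense subspace of $C(D,\mathbb R^d)$. If $|\xi|>\Delta$, the allowed vectors $\mathbf e$ span $\mathbb R^d$, because $d\ge2$ and $\Delta>0$. So a vector measure on $D$ that annihilates all these fields has a Fourier transform vanishing for $|\xi|>\Delta$. The transform is analytic, so the measure is zero. The claim follows from the Hahn–Banach theorem.

Approximate $V$ within $\zeta/2$ by a finite sum $\sum_j\alpha_j\mathbf e_j\sin(\xi_j\cdot x+\phi_j)$ of such fields. By Lemma 4.1(a), we can let zeros $k_j,k_j'$ of $\ell$ tend to infinity so that $k_j'-k_j\to\Delta$, and $|k_i-k_j|\to\infty$ for $i\ne j$. Put
$$\mathbf k_j=k_j\mathbf e_j,\qquad\mathbf k_j'=k_j'\,\frac{\mathbf k_j+\xi_j}{|\mathbf k_j+\xi_j|}.$$
Since $|\mathbf k_j+\xi_j|=k_j+\Delta+o(1)$, we have $\mathbf k_j'-\mathbf k_j\to\xi_j$ and $\mathbf k_j'/k_j'\to\mathbf e_j$. Take the waves
$$q_j=\cos(\mathbf k_j\cdot x),\qquad\tilde q_j=-\frac{\alpha_j}{S(\Delta)}\cos(\mathbf k_j'\cdot x+\phi_j).$$

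Because $S$ vanishes at zero and at infinity, the diagonal terms of $B$ and the terms between different pairs tend to zero uniformly. Because $S$ is odd, the pair $j$ contributes
$$S(\Delta)\Big[q_j\frac{\nabla\tilde q_j}{k_j'}-\tilde q_j\frac{\nabla q_j}{k_j}\Big]+o(1)=\alpha_j\mathbf e_j\sin(\xi_j\cdot x+\phi_j)+o(1),$$
uniformly on $D$. The amplitudes do not depend on the wave numbers. ∎

### 4.4 Generating Motion

Given waves as in Lemma 4.2, put $Q=\sum_in_{k_i}q_i$. We add the density $tQ$ to a base measure, with $t>0$ small, and mark the perturbed quantities with a subscript $t$. By (4.3),
$$\nu_{c,t}=\nu_c+t\sum_iq_i(c)\,d\Phi_{k_i},\qquad F_t(c)=p_{c,t}(G_c)+t\sum_jp_{c,t}(\Psi_{k_j})\frac{\nabla q_j(c)}{k_j}.\tag{4.6}$$
Constants in $O_Q(\cdot)$ may depend on the waves.

**THEOREM 4.3.** *Let $d\ge2$, let $D\subset\mathbb R^d$ be compact, let $V:D\to\mathbb R^d$ be continuous, and let $\zeta>0$. There are $\tau>0$ and a probability density on a ball with the following properties. The density is within a factor $1\pm\zeta$ of the uniform one and is regular on a neighborhood of $D$. Every solution of (4.1) with $c(0)\in D$ and $\omega(0)=m(c(0))$ satisfies*
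$$|c'-\tau V(c)|\le\tau\zeta$$
*for as long as it stays in $D$.*

*Proof.* Take Lebesgue measure as the base. Then $G_c=0$, the absorption rate is a constant $m_0$, and every $\nu_c$ equals the same $\nu$. The density of $\nu$ is proportional to $u^{a-1}$, so Lemma 4.1 applies. Choose waves by Lemma 4.2 with tolerance $\zeta/2$.

Since $\ell(k_j)=0$, formulas (3.1), (3.2) and (4.6) give, uniformly on $D$,
$$F_t=t^2B+O_Q(t^3),\qquad m_t=m_0+O_Q(t).$$
Truncate at a radius so large that both estimates persist. While $c$ stays in $D$, the weight $\omega$ stays between the minimum and maximum of $m_t$ on $D$. Normalization does not affect $F_t/\omega$. Hence
$$c'=\frac{t^2}{m_0}\big(B(c)+O_Q(t)\big).$$
Take $t$ small and $\tau=t^2/m_0$. ∎

### 4.5 The Complete Algorithm

In a nearly uniform stream, the rejected points might form further p-micro-clusters. To control the complete algorithm, we use one dense cluster surrounded by sparse noise, and put the ripples into the noise.

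**THEOREM 4.4.** *For every $d\ge3$ there is a sphere $\Sigma=\{|c|=b_0\}$, $b_0>0$, with the following property. For every continuous tangent field $V$ on $\Sigma$ and every $\zeta>0$, there are $\tau,\omega_*>0$ and a stream law of bounded support, regular on a neighborhood of $\Sigma$, such that the following hold whenever $c(0)\in\Sigma$ and $\omega(0)=m(c(0))$.*

*(a) The solution of (4.1) exists for all $s\ge0$ and stays within $\zeta$ of $\Sigma$. Its projection $\bar c=b_0c/|c|$ satisfies $|\bar c'-\tau V(\bar c)|\le\tau\zeta$.*

*(b) Let $\frac13\omega_*N\le\beta\mu\le\mu\le\frac45\omega_*N$. Start DenStream with an empty outlier buffer and one p-micro-cluster, of weight $N\omega(0)$, center $c(0)$ and radius 1. Fix $T$. With probability tending to 1 as $N\to\infty$, this micro-cluster remains the only p-micro-cluster and remains a core-micro-cluster throughout the first $NT$ arrivals. It converges to the solution in (a) as in Theorem 4.1.*

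*Proof.* **The base stream.** For $0<b\le1/4$, let $\sigma$ be the uniform probability measure on the sphere $|x|^2=1+b^2$. Put $\Lambda_0=\sigma+\eta\,dx$ and $O=\{b/2<|c|<2b\}$.

Under $\sigma$, the variable $U=|x-c|^2$ equals $1+b^2+|c|^2-2|c|\sqrt{1+b^2}\,Z$. Here $Z$ has density proportional to $(1-z^2)^{(d-3)/2}$ on $[-1,1]$, which has bounded variation because $d\ge3$. So the density of $U$ has bounded variation, is Lipschitz in $c\in O$ as an element of $L^1$, and is at most $C_d/b$. It is bounded below near $u=1$, and $\int(U-1)\,d\sigma=b^2+|c|^2$. The bounded density also makes $G_c(y)$ Lipschitz in $c$.

Hence, for fixed $b$, the measure $\Lambda_0$ is regular on $O$ with a constant independent of $\eta\in[0,1]$. Each $\nu_c$ satisfies the hypothesis of Lemma 4.1. By symmetry, $\nu_c$ depends only on $|c|$, and $G_c(y)$ and $F(c)$ are parallel to $c$.

Lemma 3.1(a) with $\varphi(y)=y$ gives the balance equation
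$$\int K_c(U)(U-1)\,d\Lambda_0=0 .\tag{4.7}$$
Since $2c\cdot(x-c)=|x|^2-|c|^2-U$, it follows that
$$\frac{2c\cdot F(c)}{m(c)}=b^2-|c|^2+\frac\eta{m(c)}\int K_c(U)\,(|x|^2-1-b^2)\,dx .$$
By (3.1), the last term and its Lipschitz constant are $O(\eta)$. For small $\eta$, the right side therefore decreases in $|c|$ with slope at most $-b/2$, and it has a zero $b_0\in(b/2,2b)$. So the base drift $F(c)$ points toward $\Sigma=\{|c|=b_0\}$, and for some constant $C_1$,
$$|F(c)|\ge\big||c|-b_0\big|/C_1 .\tag{4.8}$$

Equation (4.7) also gives, for small $\eta$,
$$\int(1-K_c(U))(U-1)\,d\sigma=b^2+|c|^2+O(\eta)\le6b^2 .$$
The factor $1-K_c(U)$ vanishes for $U\le1$. Splitting at $U=1+b^{3/2}$ bounds the rejected part of the cluster:
$$\int(1-K_c(U))\,d\sigma\le(C_d+6)\sqrt b .$$
Fix $b$ so that this is at most $1/20$. Then fix $\eta>0$ small enough for the estimates above, and so that $2\eta$ times the volume of a ball of radius 3 is at most $1/10$. These choices depend only on $d$.

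**Part (a).** Let $\nu,p,H$ and $m_0$ be the base quantities at $|c|=b_0$. Extend $V$ to the closure of $O$ by $V(c)=V(\bar c)$, and apply Lemma 4.2 with tolerance $\zeta/3$. This fixes $C_V$, while $k_*$ is still free.

Consider the shell $\big||c|-b_0\big|\le\delta t$, where $0<\delta\le1$. In the shell, both $\nu_c$ and $\nu_{c,t}$ are within $O_Q(t)$ of $\nu$. Apply (3.2) to each and subtract:
$$p_{c,t}(\psi)=p_c(\psi)+t\sum_iq_i(c)\,p(L_{k_i}H\psi)+O_Q(t^2\|\psi\|).\tag{4.9}$$

We have $\ell(k_j)=0$, and $\|\Psi_k\|$ is bounded in $k$. So (3.1) gives $|p_c(\Psi_{k_j})|\le C\delta t$, with $C$ independent of the waves. By (4.9), the second term of $F_t$ in (4.6) differs from $t^2B(c)$ by at most $CC_V\delta t^2+O_Q(t^3)$. Fix $\delta$ with $CC_V\delta\le\zeta/3$.

The first term of $F_t$ is radial. Let $G$ be the radial component of $G_c$ at $|c|=b_0$. By (4.9), the radial component of the first term differs from that of the base drift by
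$$t\sum_iq_i(c)\,p(L_{k_i}HG)+O_Q(t^2).$$
By Lemma 4.1(b), we can choose $k_*$ so large that the sum is at most $\delta/(2C_1)$ in absolute value. This fixes the waves.

Now take $t$ small, with $|tQ|\le\eta$. Truncate so far out that $F_t$, $m_t$ and the kernels change by at most $t^3$. On the boundary of the shell, (4.8) shows that the drift has a component toward $\Sigma$ of at least $\delta t/(2C_1)-O_Q(t^2)>0$. So solutions never leave the shell.

Inside the shell $m_t=m_0+O_Q(t)$, and the tangential part of $F_t$ is within $\frac23\zeta t^2+O_Q(t^3)$ of $t^2V$. Moreover, $\bar c'$ is $b_0/|c|$ times the tangential part of $F_t/\omega$. Normalize the truncated measure to obtain the stream law. Then (a) holds for small $t$, with $\tau=t^2/m_0$.

**Part (b).** Let $\omega_*$ be the probability that a stream point comes from $\sigma$. For small $t$, (3.1) shows that the rejected fraction of $\sigma$ is still at most $1/10$ throughout the shell. Hence $\omega(s)\ge\frac9{10}\omega_*$ for all $s$.

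Until the first promotion or deletion of a p-micro-cluster, the initial micro-cluster is isolated. It therefore suffices to rule out these events along the isolated process. The following bounds hold uniformly for $n\le NT$, with errors tending to zero in probability.

- By Theorem 4.1, its weight is at least $(\frac9{10}-o(1))\omega_*N>\mu$. So it is not deleted.
- By (4.2), the law of large numbers and summation by parts, the rejected points from $\sigma$ have faded weight at most $(\frac1{10}+o(1))\omega_*N$.
- In every ball of radius 2, the noise points have faded weight at most $(\frac1{10}+o(1))\omega_*N$. Indeed, each such ball that meets the support lies in one of finitely many fixed balls of radius 3. The law of large numbers applies to these.

An o-micro-cluster consists of rejected points and has radius at most 1. By Markov's inequality, at least $3/4$ of its weight lies within distance 2 of its center. Its weight is therefore at most $(\frac4{15}+o(1))\omega_*N<\beta\mu$. So it is never promoted, however the buffer is pruned. ∎

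**COROLLARY 4.1.** *In the setting of either Theorem 4.3 or Theorem 4.4, there is a fixed stream law for which the limiting center winds around a circle forever, at an angular speed bounded away from zero. In the setting of Theorem 4.3, the circle may have any radius.*

*Proof.* Take a circle centered at the origin in the first two coordinates. In the spherical case, take a great circle of $\Sigma$. Near the circle, let $V$ be the rotation field $(-x_2,x_1,0,\dots,0)$ minus the gradient of the squared distance to the circle. In the spherical case, take the gradient within $\Sigma$ and extend $V$ continuously. For small $\zeta$, a tubular neighborhood of the circle is forward invariant. Inside it, the angle grows at rate at least $\tau/2$. ∎

## 5 Discussion

Theorem 4.2 gives an exact form of the comparison between $ad$ and $md$ in [4]. For a heavy isolated micro-cluster in a uniform stream, the two are proportional, with a factor independent of the density. The normalization used in [4] removes any such factor, but the threshold $\mu$ does not. In the plane, such a micro-cluster remains a core-micro-cluster when its ε-neighborhood weighs only $0.57\mu$, and about 44% of its weight comes from outside that neighborhood. For $d=34$, the dimension of the intrusion data in [4], the uniform ratio lies between $1.994$ and $2$.

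The circulation is caused by the averaged radius. Suppose a point is absorbed exactly when it lies within ε of the center, so that $K_c=\mathbf 1_{[0,1]}$ in (4.1). Then $F=\frac12\nabla E$, where
$$E(c)=\int(1-|x-c|^2)_+\,\Lambda(dx)$$
is the usual mean-shift potential [5]. Along solutions, $\frac d{ds}E=2\omega|c'|^2$. If $E(c(0))>0$, then $\omega$ stays bounded below, since $m\ge E$. As $E\le1$, we get $\int_0^\infty|c'|^2ds<\infty$. Corollary 4.1 is therefore impossible for this rule.

The results have the following limits.

- They are asymptotic, with $N\to\infty$ taken before the time horizon grows. They say nothing about micro-clusters of small weight, and we report no experiments.
- The streams in Theorems 4.3 and 4.4 are specially constructed, and the speed $\tau$ may be very small. We do not claim that circulation is typical.
- In Theorem 4.4 the initial state is prescribed. The noise has low density, but it covers a large ball and may make up most of the stream.
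- Competition among several p-micro-clusters is not analyzed.

## 6 Conclusion

On a regular stationary stream, a heavy isolated micro-cluster performs mean shift with a kernel given by the stationary law of its own reach. In a uniform stream it weighs nearly twice as much as its ε-neighborhood, and exactly $e^\gamma$ times as much in the plane. Since the kernel depends on the data, the motion need not have a potential, and on suitable streams it approximates arbitrary continuous vector fields. Sustained movement of a DenStream summary therefore does not by itself show that the stream is evolving.

Open questions include the limiting dynamics of many competing micro-clusters with promotion and pruning, the fastest circulation that a stationary stream can sustain, and error bounds for finite $N$.
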